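# The Excess Risk of Square Loss Neural Network Classifiers as a Function of Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, Wang and Li studied a wide ReLU network on $\mathbb S^{d-1}$, trained by gradient descent with square loss and weight decay $\mu$. Under Tsybakov's noise condition with exponent $\kappa$, they bounded its excess risk by $n^{-d(\kappa+1)/((2d-1)(\kappa+2))}$, which is polynomially above the minimax rate. We determine the worst-case excess risk of this classifier, up to constants, as a function of $\mu$. In their setting it is
$$(\mu/n)^{\frac{\kappa+1}{\kappa+2}}+(n\mu^{d-1})^{-\frac{\kappa+1}{\kappa+2d}}.$$
Their rate is therefore sharp for their choice of $\mu$. A smaller $\mu$ gives the minimax rate $n^{-d(\kappa+1)/(d\kappa+4d-2)}$, with no logarithm and no assumption on the input distribution. The characterization and the minimax optimality extend to inputs of low intrinsic dimension, to lower bounds on the input mass, and to conditional probabilities outside the space of the neural tangent kernel. We also show that, for $\kappa>0$, no weight decay is rate optimal for both accuracy and probability estimation.

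## 1 Introduction

Neural classifiers trained with square loss compete well with those trained with cross-entropy [13]. Hu, Wang, Wang and Li [12] gave a statistical explanation in the neural tangent kernel (NTK) regime [14]. Their main theorem assumes a bounded input density, Tsybakov's noise condition, and a conditional probability in the reproducing kernel Hilbert space (RKHS) of the NTK. With $\mu\asymp n^{(d-1)/(2d-1)}$, it bounds the excess risk of the trained network by
$$O_{\mathbb P}\Big(n^{-\frac{d(\kappa+1)}{(2d-1)(\kappa+2)}}\Big).\tag{1}$$
They note the gap to the optimal exponent $d(\kappa+1)/(d\kappa+4d-2)$ of [2]. As $\kappa$ grows, the optimal exponent tends to $1$. The exponent in (1) tends to $d/(2d-1)$, which is about $1/2$ in high dimension.

We show that the gap comes from the amount of weight decay. Our contributions are:

- **Generalization error bound.** We bound the excess risk of the finite-width trained network for every $0<\mu\le n$. The best $\mu$ improves (1) polynomially for all $\kappa>0$, under weaker assumptions on the distribution.
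- **Sharpness.** We prove a matching lower bound for the network at each $\mu$ for which the bound is small. At the best $\mu$, we prove a matching lower bound for all classifiers.
- **Calibration error.** The weight decay needed for optimal accuracy forces a polynomial loss in estimating the conditional probability.
- **Adaptation.** A validation sample gives the optimal rate without knowledge of the noise, smoothness or dimension.

The closest later result is that of Lai et al. [15]. They prove minimax rates for kernel and NTK classifiers when the density is bounded above and below, with no noise condition. Optimal regression rates for trained networks appear in [22, 23]. Passing the optimal regression rate through the usual comparison inequality, however, returns (1). Tepakbong et al. [21] obtain fast rates for penalized empirical risk minimizers. Cabannes et al. [6] treat kernel ridge classifiers through sup-norm concentration. For a density bounded above and below, that approach leads to the exponent $(\kappa+1)/(4d-2)$, which we improve throughout the range $\kappa<2(d-1)$ discussed in Section 3.2.

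For Hölder classes with a bounded density, the optimal rate was reached by minimization over a covering net [2], and up to logarithms by adaptive partitions [5]. Intrinsic dimension is studied for Gaussian support vector machines in [10].

Our proofs use several known tools:

- peeling and hypercube lower bounds [2];
- leave-one-out identities [8, 17];
- variational formulas for leverage scores [3, 18];
- the $1/2$-Hölder behavior of NTK features [4];
- random feature approximation [19];
- the counting of changed activations [1, 11].

The central step is to bound the network's variance at a test point by comparison with a local average. Points of large variance are then charged only their probability mass. The same comparison gives the lower bound for large weight decay.

Section 2 fixes the setting, Section 3 states the results and Section 4 concludes. All proofs are in the appendices.

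## 2 Preliminaries

**Notation.** Let $d\ge2$ and $\mathbb S=\mathbb S^{d-1}$. We write $B(x,\delta)$ for the closed Euclidean ball, $\|\cdot\|_P$ for the $L_2(P_X)$ norm, $P_n$ for the sample average and $\|\cdot\|_n$ for the empirical $L_2$ norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters $\kappa,s,\rho,\tau,C_0,\xi_0$ below.

**Neural network setup.** The data $(x_i,y_i)\in\mathbb S\times\{-1,1\}$, $i\le n$, are i.i.d. from $P$. As in [12], let
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max(0,w_r^\top x).$$
The signs $a_r$ stay fixed. The weights $W=(w_r)$ follow gradient descent with step $\zeta$ on
$$\sum_{i=1}^n(f_W(x_i)-y_i)^2+\mu\|W\|_2^2,\qquad 0<\mu\le n,$$
with the ReLU derivative taken to be $\mathbb I\{\cdot\ge0\}$. Let $f_k$ be the network after $k$ steps, and put $\lambda=\mu/n$ and $\theta=1-2\zeta\mu$.

We allow two initializations.

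- *Independent*, as in [12]: all $w_r(0)\sim N(0,\xi^2I_d)$ and $a_r\sim\mathrm{unif}\{-1,1\}$ are independent, and $\xi\le\xi_0$.
- *Paired*, as in [7]: half of the neurons are drawn in this way, with any $\xi>0$. Each is then duplicated with the opposite sign $a_r$.

**Assumption 1.** $\quad 0<\zeta\le\frac1{4n},\qquad \theta^k\le\lambda^{3/2},\qquad m\ge\lambda^{-1},\qquad m\xi^2\theta^{2k}\ge\lambda^{-11}.$

This has the form of the training assumption in [12], but it is explicit and does not involve the least eigenvalue of the NTK matrix. It holds with $\zeta=1/(4n)$ and some $k=O(\lambda^{-1}\log(2/\lambda))$ whenever $m\ge\lambda^{-1}$ and $m\xi^2\ge4\lambda^{-14}$. We have not optimized the last exponent.

The NTK is $\mathbb E_w[x^\top x'\,\mathbb I\{w^\top x\ge0,\ w^\top x'\ge0\}]$ with $w$ standard Gaussian. Its RKHS is denoted by $\mathcal N$. Its eigenvalue on spherical harmonics of even degree $l$ is positive and of order $(1+l)^{-d}$; see [4, Proposition 5 and its proof]. Thus
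$$\|g\|_{\mathcal N}\lesssim\|g\|_{H^{d/2}(\mathbb S)}\quad\text{for even }g.\tag{2}$$
In particular, constants belong to $\mathcal N$.

**Classification problem settings.** Let $\eta(x)=P(Y=1\mid X=x)$ and $f^*=2\eta-1$. The excess misclassification risk is
$$\mathcal E(f)=\mathbb E_X\big[|f^*(X)|\,\mathbb I\{\operatorname{sign}f(X)\ne\operatorname{sign}f^*(X)\}\big].$$
The approximation error function [20] is
$$\mathcal A(g,t)=\inf_{g_0\in\mathcal N}\big\{\|g-g_0\|_P^2+t\|g_0\|_{\mathcal N}^2\big\}.$$

**Definition 2.** Fix $\kappa\ge0$, $s\in(0,1]$, $\rho\in(0,d-1]$, $\tau\in[0,1]$ and $C_0\ge1$. The class $\mathcal P$ consists of the distributions that satisfy

- **(T)** $P_X(|f^*|\le t)\le C_0t^\kappa$ for all $t>0$;
- **(S)** $\mathcal A(f^*,t)\le C_0t^s$ for all $t>0$;
- **(G)** $P_X\{x:P_X(B(x,\delta))<p^\tau\delta^\rho/C_0\}\le p$ for all $\delta\in(0,2]$ and $p\in(0,1]$.

Condition (T) is Tsybakov's noise condition. Condition (S) holds with $s=1$ if $\eta\in\mathcal N$. For a bounded density and an even $f^*\in H^\beta$ with $0<\beta\le d/2$, it holds with $s=2\beta/d$, by truncating the harmonic expansion at degree $t^{-1/d}$.

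Condition (G) resembles the mass and tail conditions of [9]. For $\tau=0$ it is a lower bound on the mass of balls. For $\tau=1$ it holds whenever the support can be covered, for each $\delta\le2$, by $C_0\delta^{-\rho}$ sets of diameter at most $\delta$. Indeed, every exceptional point then lies in a covering set of mass below $p\delta^\rho/C_0$.

In particular, **every marginal on $\mathbb S$ satisfies (G) with $\rho=d-1$, $\tau=1$** and a constant depending only on $d$. The setting of [12] is therefore contained in the case $(s,\rho,\tau)=(1,d-1,1)$, which we call the *basic case*.

## 3 Theoretical Results

Put $\gamma=2+2\rho+\tau\kappa$ and
$$\varepsilon_1=(\mu/n)^{s/(\kappa+2)},\qquad\varepsilon_2=(n\mu^\rho)^{-1/\gamma}.$$
The first quantity increases with $\mu$ and the second decreases. Both equal $\varepsilon_*$ at $\mu=\mu_*$, where
$$\varepsilon_*=n^{-\frac{1+\rho}{\gamma+\rho(\kappa+2)/s}},\qquad\mu_*=n\,\varepsilon_*^{(\kappa+2)/s}.$$
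Expectations are over the sample and the initialization.

### 3.1 Generalization error bound

**Theorem 3 (Excess risk).** Under Assumption 1, for all $n$ and $0<\mu\le n$,
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(f_k)\lesssim\varepsilon_1^{\kappa+1}+\varepsilon_2^{\kappa+1}.$$
In particular, $\mu\asymp\mu_*$ gives the rate $\varepsilon_*^{\kappa+1}$. In the basic case,
$$\mu\asymp n^{\frac{2(d-1)}{d\kappa+4d-2}}\quad\Longrightarrow\quad\mathbb E\,\mathcal E(f_k)\lesssim n^{-\frac{d(\kappa+1)}{d\kappa+4d-2}}.$$

For $\eta\in\mathcal N$, the exponents of $1/n$ compare as follows.

| Result | Input distribution | Exponent |
|---|---|---|
| [12] | bounded density | $\frac{d(\kappa+1)}{(2d-1)\kappa+4d-2}$ |
| Theorem 3 | arbitrary | $\frac{d(\kappa+1)}{d\kappa+4d-2}$ |
| Theorem 3 | $P_X(B(x,\delta))\gtrsim\delta^{d-1}$ on the support | $\frac{d(\kappa+1)}{(d-1)\kappa+4d-2}$ |
| Theorem 3 | covering numbers $O(\delta^{-\rho})$ | $\frac{(\rho+1)(\kappa+1)}{(\rho+1)\kappa+4\rho+2}$ |

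**Remark (Width).** With paired initialization and a polynomially large $\xi$, Assumption 1 permits $m\asymp n/\mu_*$. In the basic case the optimal rate is then reached with $o(n)$ neurons.

### 3.2 Sharpness

Let
$$q=\frac{\kappa(1-\tau)}\rho,\qquad\omega=\frac{\kappa+2}s-\kappa-q.$$
Since $\gamma+\rho(\kappa+2)/s=(1+\rho)(\kappa+2)+\rho\omega$, we have
$$n\varepsilon_*^{\kappa+2}=\varepsilon_*^{-\rho\omega/(1+\rho)}.\tag{3}$$

**Theorem 4 (Lower bounds).** Suppose $\omega>0$, and let $C_0$ be large enough in terms of $d,\kappa,s,\rho,\tau$. There is $c>0$ such that:

1. Every classifier $\hat f$ based on $n$ observations has $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge c\,\varepsilon_*^{\kappa+1}$.
2. If Assumption 1 holds and $\max(\varepsilon_1,\varepsilon_2)\le c$, then
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(f_k)\asymp\varepsilon_1^{\kappa+1}+\varepsilon_2^{\kappa+1}.$$

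If $\rho=d-1$, the suprema may be restricted to marginals with a uniformly bounded density that is continuous on its support. If $s=1$, they may also be restricted to $\|\eta\|_{\mathcal N}\lesssim1$.

The lower bounds thus hold within the distributional assumptions of [12]. At $\mu\asymp n^{(d-1)/(2d-1)}$, part 2 gives exactly the order in (1), so no finer analysis of that tuning can close the gap. More generally, among sequences with $\varepsilon_1,\varepsilon_2\to0$, the network is minimax optimal if and only if $\mu\asymp\mu_*$.

**Remark (The condition $\omega>0$).** It always holds when $\tau=1$. For $s=1$ and $\tau=0$ it reads $\kappa<2\rho$, and the range $\kappa>2\rho$ is degenerate. Indeed, functions in $\mathcal N$ are $1/2$-Hölder [4]. If $f^*\in\mathcal N$ and $|f^*(x)|\le t\le1$ at a point of the support, then (G) and (T) give $t^{2\rho}\lesssim P_X(B(x,t^2))\lesssim t^\kappa$. For $\kappa>2\rho$ this forces $|f^*|$ to be bounded away from zero. We make no sharpness claim when $\omega\le0$.

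### 3.3 Calibration error

The network estimates $\eta$ by $(f_k+1)/2$. Lowering the weight decay makes this estimate noisier.

**Theorem 5 (Cost in calibration).** Let $C_0$ be large enough. There is $c>0$ with the following property. If Assumption 1 holds, $n\mu^\rho\ge1/c$ and $\mu\le n^{\rho/(2\rho+1)}$, then for some $P\in\mathcal P$, with probability at least $c$,
$$\|(f_k+1)/2-\eta\|_P^2\ge c\,(n\mu^\rho)^{-1/(1+\rho)}.$$
The restrictions on $P$ in Theorem 4 may be imposed here too.

In the basic case with $\kappa>0$ and $\mu\asymp\mu_*$, this lower bound has order $n^{-(\kappa+2d)/(d\kappa+4d-2)}$. That is polynomially larger than the squared error $n^{-d/(2d-1)}$ obtained in [12] with the larger weight decay. Hence no single $\mu$ is worst-case optimal for both tasks.

### 3.4 Choosing the weight decay

Take $2n$ observations. On the first $n$, train one network satisfying Assumption 1 for each $\lambda\in\{1,\frac12,\frac14,\dots\}\cap[n^{-2},1]$. Let $\tilde f$ be a network with the fewest errors on the other $n$.

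**Corollary 6 (Adaptation).** For every class $\mathcal P$ with $\rho\ge1$ and $\omega>0$,
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\tilde f)\lesssim\varepsilon_*^{\kappa+1}.$$

## 4 Conclusions

Square loss and gradient descent give minimax optimal neural classifiers under Tsybakov's condition, even with no assumption on the inputs. The weight decay must be smaller than the one suited to regression, and this has a provable cost in calibration. Our analysis stays within the NTK regime and covers $s\le1$. Smoother conditional probabilities and networks that learn features are not treated.

## Appendix A. Gradient Descent and Tangent Features

The tangent features at initialization are
$$\phi(x)=m^{-1/2}\big(a_r\,x\,\mathbb I\{w_r(0)^\top x\ge0\}\big)_{r\le m}\in\mathbb R^{md},\qquad\|\phi(x)\|\le1.$$
Let $F$ have columns $\phi(x_1),\dots,\phi(x_n)$, and put $\Sigma=FF^\top$. Define the ridge weights, the smoother and the leverage by
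$$\alpha(x)=F^\top(\Sigma+\mu I)^{-1}\phi(x),\qquad Sg(x)=\sum_i\alpha_i(x)g(x_i),\qquad\ell(x)=\phi(x)^\top(\Sigma+\mu I)^{-1}\phi(x).$$
Solving the normal equations shows that
$$\ell(x)=\min_{\beta\in\mathbb R^n}\big\{\|\beta\|^2+\mu^{-1}\|\phi(x)-F\beta\|^2\big\},\tag{4}$$
with minimizer $\alpha(x)$. In particular, $\|\alpha(x)\|^2\le\ell(x)$.

Define $Z$ and $\Delta$ by
$$f_k=Sf^*+Z+\Delta,\qquad Z(x)=\sum_i\alpha_i(x)\,(y_i-f^*(x_i)).\tag{5}$$
From now on, $X\sim P_X$ is an independent test point, included in $\mathbb P$ and $\mathbb E$. Let $\mathcal F$ be generated by $X$, the training inputs and the initialization. Hoeffding's inequality gives
$$\mathbb P(|Z(X)|\ge t\mid\mathcal F)\le2\exp\big(-t^2/(2\ell(X))\big).\tag{6}$$

The next three lemmas hold under Assumption 1 and are proved in Appendix C.

**Lemma A.1 (Linearization).** For every $P$, $\ \mathbb E\min(1,\Delta(X)^2)\lesssim\lambda^2$.

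**Lemma A.2 (Bias).** For every $P_X$ and every bounded measurable $g$,
$$\mathbb E\,\frac{(Sg(X)-g(X))^2}{(1+\ell(X))^2}\le3\mathcal A(g,\lambda).$$

**Lemma A.3 (Leverage).** Assume (G). If $u>0$ and $p\in(0,1]$ satisfy $n\mu^\rho u^{1+\rho}p^\tau\ge1$, then
$$\mathbb P(\ell(X)>C_1u)\le p+e^{-c/u}+\exp\big(-c\lambda^{-\rho/(1+\rho)}\big).$$
Here $C_1$ and $c$ depend only on $d$ and the constant in (G).

In every application below, $u\lesssim\varepsilon$ and $\lambda\lesssim\varepsilon^{\kappa+2}$ for a parameter $\varepsilon\le1$. The two exponentials are then $O(\varepsilon^{\kappa+1})$.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3

Let $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$. We may assume $\varepsilon<1$. Then
$$\lambda\le\lambda^s\le\varepsilon^{\kappa+2},\qquad n\mu^\rho\varepsilon^\gamma\ge1.$$
By (T), the event $|f^*(X)|\le\varepsilon$ contributes at most $C_0\varepsilon^{\kappa+1}$ to $\mathbb E\,\mathcal E(f_k)$.

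For the integers $j\ge0$ with $2^j\varepsilon<1$, set
$$G_j=\{2^j\varepsilon<|f^*(X)|\le2^{j+1}\varepsilon\},\qquad u_j=2^j\varepsilon^2\le\varepsilon,\qquad p_j=2^{-j(1+\rho)}\varepsilon^\kappa.$$
Since $\tau\le1$, we have $n\mu^\rho u_j^{1+\rho}p_j^\tau\ge n\mu^\rho\varepsilon^\gamma\ge1$. By Lemma A.3, the events $G_j\cap\{\ell(X)>C_1u_j\}$ contribute at most
$$\sum_j2^{j+1}\varepsilon\,\big(p_j+C\varepsilon^{\kappa+1}\big)\lesssim\varepsilon^{\kappa+1}.$$
Here we used $\rho>0$ and $\sum_j2^{j+1}\varepsilon\le4$.

It remains to treat the events $G_j\cap\{\ell(X)\le C_1u_j\}$. By (5), a wrong sign at $X$ requires one of $|\Delta|$, $|Sf^*-f^*|$, $|Z|$ to be at least $|f^*|/3$ there. For $\varepsilon<t\le1$ and real $z$,
$$t\,\mathbb I\{|z|\ge t/3\}\le9\min(1,z^2)/\varepsilon.$$
Since $\ell(X)\le C_1$ on these events, Lemmas A.1 and A.2 and condition (S) bound the total contribution of the first two alternatives by
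$$C(\lambda^2+\lambda^s)/\varepsilon\lesssim\varepsilon^{\kappa+1}.$$
By (6) and (T), the third contributes at most
$$\sum_j2C_0(2^{j+1}\varepsilon)^{\kappa+1}\exp\big(-2^j/(18C_1)\big)\lesssim\varepsilon^{\kappa+1}.\qquad\blacksquare$$

### B.2 Proof of Theorem 4

All the lower bounds use the following construction, proved in Appendix C. Its constants do not depend on $C_0$.

**Lemma B.1 (Hard marginals).** Let $\omega>0$, $\varepsilon\in(0,1]$ and $M_0\ge1$. There is an integer $M\in(2^{1-d}M_0,M_0]$ for which the following holds, with
$$v=\varepsilon^\kappa/M,\qquad h=\varepsilon^qM^{-1/\rho}.$$
There are a marginal $P_X$, disjoint sets $I_1,\dots,I_M$ with union $I$, and functions $\psi_0,\dots,\psi_M:\mathbb S\to[0,1]$ with disjoint supports such that:

(a) For $l\ge1$, $P_X(I_l)\asymp v$, and $\psi_l$ equals the indicator of $I_l$ on the support of $P_X$.

(b) On the support of $P_X$ outside $I$, $\psi_0\ge\varepsilon$. Also $P_X(X\notin I,\ \psi_0(X)\le t)\lesssim t^\kappa$ for $t>0$.

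(c) Condition (G) holds. If $\rho=d-1$, then $P_X$ has a uniformly bounded density that is continuous on its support.

(d) $\|\sum_{l\ge1}\sigma_l\psi_l\|_{\mathcal N}^2\lesssim h^{-1}\sum_{l\ge1}\sigma_l^2$ for real $\sigma_l$, and $\mathcal A(\psi_0,t)\lesssim t^s$. If $s=1$, then $\|\psi_0\|_{\mathcal N}\lesssim1$.

The definitions of $v$ and $h$ give
$$v=\varepsilon^{\tau\kappa}h^\rho,\qquad(vh)^\rho=v^{1+\rho}\varepsilon^{-\tau\kappa},\qquad vh=\varepsilon^{\kappa+q}M^{-1-1/\rho}.\tag{7}$$

**Two families.** We take
$$f^*=\frac{\sigma_0}4\psi_0+\frac\varepsilon8\sum_{l=1}^M\sigma_l\psi_l+b\varepsilon,\qquad\sigma_0\in\{-1,1\},$$
with one of two choices:

- *Family A:* $\sigma_l\in\{-1,1\}$ for $l\ge1$, $\ b\in\{0,\frac1{16}\}$, and $M_0=\varepsilon^{-\rho\omega/(1+\rho)}$.
- *Family B:* $\sigma_l=0$ for $l\ge1$, $\ b\in(0,\frac1{16}]$ is a constant, and $M_0$ is arbitrary.

In both families $|f^*|\le1/2$. On $I$ we have $|f^*|\gtrsim\varepsilon$, and on the rest of the support $|f^*|\ge\psi_0/8$. Since $P_X(I)\asymp\varepsilon^\kappa$, condition (T) follows from (b).

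For (S), note that $\sqrt{\mathcal A(\cdot,t)}$ is a seminorm, and that for $g\in\mathcal N$
$$\mathcal A(g,t)\le\min\big(\|g\|_P^2,\ t\|g\|_{\mathcal N}^2\big)\le t^s\|g\|_P^{2-2s}\|g\|_{\mathcal N}^{2s}.\tag{8}$$
This handles the constant term, and (d) handles $\psi_0$. For the middle term in Family A, (8) and (d) give the bound
$$Ct^s\varepsilon^{(\kappa+2)(1-s)}(\varepsilon^2M/h)^s=Ct^s\big(\varepsilon^\omega M^{1+1/\rho}\big)^s\lesssim t^s.$$
For $s=1$, the same estimates bound $\|f^*\|_{\mathcal N}$.

So both families lie in $\mathcal P$ for large $C_0$, and they obey the extra restrictions in the theorem. Below, Lemma A.3 is applied with the constant from (c), so the choice of $b$ does not depend on $C_0$. We draw the signs independently and uniformly, and bound the average risk from below.

**Part 1.** Use Family A with $b=0$ and $\varepsilon=\varepsilon_*$. By (3), $nv\varepsilon^2=M_0/M\le2^{d-1}$. Two sample distributions that differ only in $\sigma_l$, $l\ge1$, therefore have Kullback–Leibler divergence $O(nv\varepsilon^2)=O(1)$. By the Bretagnolle–Huber inequality, every test between them has average error at least a constant.

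For $x\in I_l$, the sign of $\hat f(x)$ is such a test, and an error costs $\varepsilon/8$. Integrating over $I$ gives average excess risk $\gtrsim\varepsilon^{\kappa+1}$.

**Part 2.** The upper bound is Theorem 3. For the lower bound, write $\mathbb P_I$ for probability conditional on $X\in I$. Let $l$ be the index of the cell containing $X$, and let $N$ be the number of training inputs in that cell. By (a), $N$ has conditional mean $O(nv)$, and
$$|S\psi_l(X)|=\Big|\sum_{i:\,x_i\in I_l}\alpha_i(X)\Big|\le\sqrt N\,\|\alpha(X)\|.\tag{9}$$

The symbol $o(1)$ refers to $\varepsilon\to0$ with all auxiliary constants fixed. In both cases below $\lambda\lesssim\varepsilon^{\kappa+2}$. Hence Lemmas A.1 and A.2 give, for fixed $c',C'>0$,
$$\mathbb P_I\big(|\Delta(X)|>c'\varepsilon\big)=o(1),\qquad\mathbb P_I\big(\ell(X)\le C',\ |S1(X)-1|>\tfrac14\big)=o(1).\tag{10}$$

*Case 1: $\varepsilon_1>\varepsilon_2$.* Fix a small constant $\iota>0$ and then a large constant $\Gamma$. Put $\varepsilon=\varepsilon_1/\Gamma$. If $\varepsilon\le\varepsilon_*$, Part 1 suffices. Otherwise use Family A with $b=1/16$. By (3) and (7),
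$$nv\varepsilon^2\ge1,\qquad vh\asymp\varepsilon^{(\kappa+2)/s}=\lambda\Gamma^{-(\kappa+2)/s}.$$
Take $u=\iota/(nv)\le\iota\varepsilon^2$ and $p=\iota\varepsilon^\kappa$. By (7), for large $\Gamma$,
$$n\mu^\rho u^{1+\rho}p^\tau=\iota^{1+\rho+\tau}\big(\lambda/(vh)\big)^\rho\ge1.$$

Lemma A.3, Markov's inequality and (10) show that the event
$$\ell(X)\le C_1u,\qquad N\le\iota^{-1/2}nv,\qquad S1(X)\ge3/4$$
has $\mathbb P_I$-probability $1-O(\sqrt\iota)-o(1)\ge1/2$. On it, (9) gives $|S\psi_l(X)|\le\sqrt{C_1}\,\iota^{1/4}\le1/8$.

This event belongs to $\mathcal F$, which is independent of the signs. Write
$$Sf^*(X)=\tfrac\varepsilon8\sigma_lS\psi_l(X)+\tfrac\varepsilon{16}S1(X)+R.$$
Given $\mathcal F$, the remainder $R$ is symmetric and independent of $\sigma_l$. So with conditional probability at least $1/4$ we have $\sigma_l=-1$ and $R\ge0$. In that case
$$f^*(X)=-\varepsilon/16,\qquad Sf^*(X)\ge\varepsilon/32.$$

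For each choice of signs, (6) gives $|Z(X)|\le\varepsilon/128$ with conditional probability at least $1/2$, if $\iota$ is small. With (10), we obtain $f_k(X)>0>f^*(X)$ with $\mathbb P_I$-probability at least $1/16-o(1)$. The average excess risk is therefore $\gtrsim\varepsilon^{\kappa+1}\asymp\varepsilon_1^{\kappa+1}$.

*Case 2: $\varepsilon_2\ge\varepsilon_1$.* Put $\varepsilon=\varepsilon_2\ge\varepsilon_*$. Use Family B with $M_0=n\varepsilon^{\kappa+2}/\Gamma$, where $\Gamma$ is a large constant. By (3), $M_0\ge1$ when $\varepsilon$ is small. We have
$$\Gamma\le nv\varepsilon^2\le2^{d-1}\Gamma.$$
Since $\varepsilon^{-\gamma}=n^{1+\rho}\lambda^\rho$, (7) gives $vh\ge\Gamma\lambda$.

Lemma A.3 with $u=\varepsilon$ and $p=\varepsilon^{\kappa+1}$ gives $\mathbb P_I(\ell(X)>1)=o(1)$. Apply Lemma A.2 to each of $\psi_1,\dots,\psi_M$ and sum. By (d),
$$\mathbb P_I\big(\ell(X)\le1,\ S\psi_l(X)<\tfrac12\big)\lesssim\frac{M\lambda}{h\varepsilon^\kappa}=\frac\lambda{vh}\le\frac1\Gamma.$$
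Also $\mathbb P_I(N>\Gamma nv)\lesssim1/\Gamma$. Fix $\Gamma$ large. By (9) and (10), there is $c_1>0$ such that for small $\varepsilon$
$$\mathbb P_I\big(\|\alpha(X)\|\ge c_1\varepsilon,\ S1(X)\le2\big)\ge1/2.\tag{11}$$

Next fix any $f^*$ with $|f^*|\le1/2$ and condition on $\mathcal F$. The variable $Z=Z(X)$ is centered, with $\frac34\|\alpha\|^2\le\mathbb EZ^2\le\|\alpha\|^2$ and $\mathbb EZ^4\le7\|\alpha\|^4$. Hölder's inequality gives
$$\mathbb EZ_+=\mathbb EZ_-=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\gtrsim\|\alpha\|.$$
By the Paley–Zygmund inequality there is an absolute $c_2>0$ such that, for each sign,
$$\mathbb P\big(\pm Z(X)\ge c_2\|\alpha(X)\|\mid\mathcal F\big)\ge c_2.\tag{12}$$

Choose $b=\min(1/16,\ c_1c_2/4)$. On the event in (11), $\sigma_0S\psi_0(X)\le0$ with conditional probability at least $1/2$, and then $Sf^*(X)\le2b\varepsilon$. For either value of $\sigma_0$, (12) gives $Z(X)\le-4b\varepsilon$ with conditional probability at least $c_2$.

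By (10), $f_k(X)<0$ with $\mathbb P_I$-probability at least $c_2/4-o(1)$. Since $f^*=b\varepsilon$ on $I$, the average excess risk is $\gtrsim\varepsilon_2^{\kappa+1}$. $\blacksquare$

### B.3 Proof of Theorem 5

Build the marginal of Case 2 with $(\kappa,s,\tau)$ replaced by $(0,1,0)$. For these values $\omega=2$ and $\varepsilon^2=(n\mu^\rho)^{-1/(1+\rho)}$. The requirement $\varepsilon_2\ge\varepsilon_1$ becomes $\mu\le n^{\rho/(2\rho+1)}$. Hence (11) holds, and $P_X(I)\asymp1$.

This marginal satisfies (G) with $\tau=0$, and so with every $\tau$. Together with $f^*\equiv1/2$, it defines a member of the original class $\mathcal P$.

Use (12) with the sign of $Sf^*(X)-f^*(X)$, and then (10) and (11). This gives
$$\mathbb P\big(|f_k(X)-f^*(X)|\ge c_3\varepsilon\big)\ge c_3$$
for a constant $c_3>0$. So, with probability at least $c_3/2$ over training, the set $\{|f_k-f^*|\ge c_3\varepsilon\}$ has $P_X$-mass at least $c_3/2$. On that event $\|f_k-f^*\|_P^2\ge c_3^3\varepsilon^2/2$. $\blacksquare$

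### B.4 Proof of Corollary 6

Since $\mu_*/n\ge n^{-(1+\rho)/\rho}\ge n^{-2}$, some grid point is within a factor of two of $\mu_*/n$. By Theorem 3, its network has expected excess risk $O(\varepsilon_*^{\kappa+1})$.

The rest is the usual hold-out argument [16]. Condition on the $J=O(\log n)$ candidates. For a candidate $f$, the difference between its 0–1 loss and that of $f^*$ has mean $\mathcal E(f)$. Its second moment is at most
$$\inf_{t>0}\{C_0t^\kappa+\mathcal E(f)/t\}\lesssim\mathcal E(f)^{\kappa/(\kappa+1)}.$$
Let $\hat{\mathcal E}(f)$ be its validation average, and put $R_t=((t+\log2J)/n)^{(\kappa+1)/(\kappa+2)}$.

By the inequalities of Bernstein and Young, with probability at least $1-e^{-t}$ all candidates satisfy $|\hat{\mathcal E}(f)-\mathcal E(f)|\le\mathcal E(f)/2+CR_t$. Then $\mathcal E(\tilde f)\le3\min_f\mathcal E(f)+4CR_t$. Integrating over $t$ leaves a remainder of order $(\log\log n/n)^{(\kappa+1)/(\kappa+2)}$. By (3) and $\omega>0$, this is $o(\varepsilon_*^{\kappa+1})$. $\blacksquare$

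## Appendix C. Proofs of the Lemmas

### C.1 Proof of Lemma A.1

Put $\nu=2n\zeta\le1/2$, so that $\theta=1-\nu\lambda$. Let $\phi_j$ be the tangent features at $W(j)$. Then $f_j(x)=\langle\phi_j(x),W(j)\rangle$ and
$$W(j+1)=\theta W(j)-\nu P_n[(f_j-y)\phi_j].\tag{13}$$
Let $Q=I-\nu(\Sigma/n+\lambda I)$, which satisfies $0\preceq Q\preceq\theta I$. Define the linear iterates
$$V_0=W(0),\qquad V_{j+1}=QV_j+\nu P_n[y\phi].$$

*Step 1: a good event.* Set $B=2\lambda^{-1/6}$ and $b=2B/(\lambda\sqrt m)$. Let $H(x)$ be the fraction of neurons with $|w_r(0)^\top x|\le b/\theta^k$, and put $z(x)=2B\sqrt{H(x)}/\lambda$. The bound on the Gaussian density gives $\mathbb EH(x)\le b/(\xi\theta^k)$. Thus, for every $x$,
$$\mathbb Ez(x)^2\le\frac{8B^3}{\lambda^3\sqrt m\,\xi\theta^k}\le64\lambda^2.\tag{14}$$

Under paired initialization $f_0=0$. Under independent initialization $f_0(x)$ is sub-Gaussian with variance proxy $\xi^2$, so Jensen's inequality gives $\mathbb E\exp(\|f_0\|_n^2/(4\xi^2))\le\sqrt2$. In both cases the event
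$$E=\{\|f_0\|_n\le\lambda^{-1/6},\ \|z\|_n\le1/3\}$$
has probability $1-O(\lambda^2)$.

With $K=F^\top F/n$ and $\tilde Q=I-\nu(K+\lambda I)$,
$$F^\top V_j=\tilde Q^jF^\top V_0+(I-\tilde Q^j)K(K+\lambda I)^{-1}y.$$
The matrices applied to $F^\top V_0$ and to $y$ are symmetric with spectrum in $[0,1]$. Hence, on $E$,
$$\|\langle\phi,V_j\rangle-y\|_n\le\|f_0\|_n+1\le B.$$

*Step 2: comparison of the trajectories.* We show by induction that, on $E$, for all $j\le k$ and all $x$,
$$|f_j(x)-\langle\phi(x),V_j\rangle|\le z(x)+2\|z\|_n,\qquad\|f_j-y\|_n\le2B.\tag{15}$$
Suppose the second bound holds at all times before $j$. By (13), for $i\le j$,
$$\|w_r(i)-\theta^iw_r(0)\|\le\frac{2B\nu}{\sqrt m\,(1-\theta)}=b.$$

If neuron $r$ has different activations at $x$ at times $0$ and $i$, then $|\theta^iw_r(0)^\top x|+|w_r(i)^\top x|\le b$. Such a neuron is counted in $H(x)$. Therefore
$$\|\phi_i(x)-\phi(x)\|\le\sqrt{H(x)}=\frac{\lambda z(x)}{2B},$$
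$$|f_i(x)-\langle\phi(x),W(i)\rangle|\le\sqrt m\,bH(x)\le\min\{z(x),\ \lambda z(x)^2\}.$$

Subtracting the two recursions gives $W(i+1)-V_{i+1}=Q(W(i)-V_i)-\nu e_i$, where
$$e_i=P_n[(f_i-y)(\phi_i-\phi)]+P_n[(f_i-\langle\phi,W(i)\rangle)\phi].$$
For $i<j$ we have $\|e_i\|\le\lambda\|z\|_n+\lambda\|z\|_n^2\le2\lambda\|z\|_n$. Summing the geometric series gives $\|W(j)-V_j\|\le2\|z\|_n$, and the first bound in (15) follows. It implies $\|f_j-y\|_n\le B+3\|z\|_n\le2B$, which closes the induction.

*Step 3: convergence of the linear iterates.* Their fixed point is the ridge solution $V_\infty=(\Sigma+\mu I)^{-1}Fy$, and $\langle\phi,V_\infty\rangle=Sf^*+Z$. Comparing the ridge objective with its value at zero gives $\|V_\infty\|^2\le1/\lambda$. Now
$$V_k-V_\infty=Q^kW(0)-Q^kV_\infty,\qquad\|Q^kV_\infty\|^2\le\theta^{2k}/\lambda\le\lambda^2.$$

Under paired initialization, $W(0)$ is orthogonal to every $\phi(x)$. Then $Q^kW(0)=\theta^kW(0)$ and $\langle\phi(x),Q^kW(0)\rangle=0$.

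Under independent initialization, factor the signs out of $\phi$ and $Q$. This gives
$$\langle\phi(x),Q^kW(0)\rangle=\sum_ra_r\,g_r^\top w_r(0),\qquad\sum_r\|g_r\|^2\le\theta^{2k}.$$
The vectors $g_r$ depend only on $x$, the training inputs and the directions of the initial weights. The signs $a_r$ and the lengths $\|w_r(0)\|$ are independent of these. So the second moment is at most $d\xi^2\theta^{2k}\lesssim\lambda^3$.

Combining Step 3 with (14), (15) and $\mathbb P(E^c)\lesssim\lambda^2$ proves the lemma. $\blacksquare$

### C.2 Proof of Lemma A.2

Put $x_{n+1}=X$. Fit ridge regression, with features $\phi$ and penalty $\mu$, to the $n+1$ noiseless values $g(x_i)$. Let $e_1,\dots,e_{n+1}$ be the residuals. The Sherman–Morrison formula gives
$$e_{n+1}=\frac{g(X)-Sg(X)}{1+\ell(X)}.$$
Given the initialization, the residuals are exchangeable. By optimality of the fit, every $V$ that depends only on the initialization satisfies
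$$\mathbb Ee_{n+1}^2=\frac1{n+1}\mathbb E\sum_ie_i^2\le\mathbb E\|g-\langle\phi,V\rangle\|_P^2+\lambda\mathbb E\|V\|^2.$$

Let $g_0\in\mathcal N$. By the feature representation of an RKHS, there is an $\mathbb R^d$-valued function $\beta$ such that, for $w\sim N(0,\xi^2I_d)$,
$$g_0(x)=\mathbb E_w\big[\beta(w)^\top x\,\mathbb I\{w^\top x\ge0\}\big],\qquad\mathbb E\|\beta(w)\|^2=\|g_0\|_{\mathcal N}^2.$$
Let $V$ have blocks $a_r\beta(w_r(0))/\sqrt m$. Then $\mathbb E\|V\|^2=\|g_0\|_{\mathcal N}^2$.

Moreover, $\langle\phi(x),V\rangle$ is an average of at least $m/2$ i.i.d. variables with mean $g_0(x)$. Its variance is at most $2\|g_0\|_{\mathcal N}^2/m\le2\lambda\|g_0\|_{\mathcal N}^2$. Hence
$$\mathbb Ee_{n+1}^2\le\|g-g_0\|_P^2+3\lambda\|g_0\|_{\mathcal N}^2.$$
Take the infimum over $g_0$. $\blacksquare$

### C.3 Proof of Lemma A.3

The hypothesis implies $nu\ge\lambda^{-\rho/(1+\rho)}\ge1$. Put $\delta=\mu u$. For all $x$ outside a set of mass at most $p$,
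$$nP_X(B(x,\delta))\ge1/(C_0u).$$
For $\delta\le2$ this follows from (G) and the hypothesis. For $\delta>2$ the ball contains $\mathbb S$, and it follows from $nu\ge1$.

Fix such an $x$. By Chernoff's bound, the number $N$ of training inputs in $B(x,\delta)$ is at least $1/(2C_0u)$, except with probability $e^{-1/(8C_0u)}$.

Let $H$ be the fraction of neurons with $|w_r(0)^\top x|\le\delta\|w_r(0)\|$. Each neuron has this property with probability at most $c_d\delta$, for a constant $c_d\ge1$. There are at least $m/2$ independent neurons, and $m\delta\ge nu$. So Chernoff's bound gives $H\le2c_d\delta$, except with probability $e^{-nu/6}$.

For $x'\in B(x,\delta)\cap\mathbb S$, only neurons counted in $H$ can have different activations at $x$ and $x'$. Hence
$$\|\phi(x)-\phi(x')\|^2\le\|x-x'\|^2+H\le(2+2c_d)\delta.$$
In (4), put weight $1/N$ on each training input in the ball. By convexity,
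$$\ell(x)\le\frac1N+\frac{(2+2c_d)\delta}\mu\le(2C_0+2+2c_d)\,u.\qquad\blacksquare$$

### C.4 Proof of Lemma B.1

*The cells.* Put $D=d-1$ and $\beta=2^{D/\rho}\ge2$. Let $J\ge0$ be the largest integer with $2^{DJ}\le M_0$, and set $M=2^{DJ}=\beta^{\rho J}$. The set
$$\Lambda=\Big\{\sum_{i=0}^{J-1}\beta^iz_i:\ z_i\in\{0,1\}^D\Big\}\subset[0,\beta^J]^D$$
has $M$ points, at mutual distance at least $1$. For $0\le i\le J$, each point has at least $\beta^{\rho i}$ points of $\Lambda$ within distance $\sqrt D\beta^i$. Note that $h\beta^J=\varepsilon^q$.

Let $\Pi(z)=(z,\sqrt{1-\|z\|^2})$ for $\|z\|\le1/2$. This map multiplies distances by a factor in $[1,2]$. Put $c_0=1/(2\sqrt D)$. We define two kinds of cells, each with a center, a scale and a height.

- *Small cells* $I_1,\dots,I_M$ have centers $\Pi(-c_0hz)$ for $z\in\Lambda$, scale $h$ and height $\varepsilon$.
- *Background cells* are indexed by the integers $j\ge0$ with $2^{-j}\ge\varepsilon^q$. Cell $j$ has center $\Pi(c_02^{-j},0,\dots,0)$, scale $2^{-j}$ and height $t_j=2^{-j/q}$. If $q=0$, only $j=0$ occurs and $t_0=1$.

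A cell is the closed cap about its center with radius $c_0/10$ times its scale. Any two centers are at distance at least $c_0/2$ times the larger scale. So the caps of doubled radius are disjoint, and they all lie in the open upper hemisphere.

*The marginal.* Give each small cell weight $v$, and background cell $j$ weight $t_j^\kappa$. By (7) and the definition of $q$, every cell has weight
$$(\text{height})^{\tau\kappa}\,(\text{scale})^\rho.$$
If $\rho=D$, spread the weight uniformly on the cell, which gives a uniformly bounded density that is constant on each cell. If $\rho<D$, put the weight at the center.

When $q>0$ we have $\kappa>0$, so the $t_j^\kappa$ decrease geometrically. The total weight is therefore between $1$ and a constant. Normalize it to obtain $P_X$. If $t(x)$ is the height of the cell containing $x$, the same geometric sum gives
$$P_X\big(t(X)^\kappa\le y\big)\le Cy\qquad(y>0).\tag{16}$$

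We claim that, on the support,
$$P_X(B(x,\delta))\gtrsim t(x)^{\tau\kappa}\delta^\rho\qquad(0<\delta\le2).\tag{17}$$
There are three ranges of radii.

- Up to a constant multiple of the scale of the cell of $x$, that cell supplies the required mass.
- If $x$ is in a small cell, then $B(x,Ch\beta^i)$ contains $\beta^{\rho i}$ small cells for each $i\le J$. This covers radii up to order $\varepsilon^q$.
- The ball $B(x,C2^{-j})$ contains background cell $j$ whenever $x$ is in a small cell or in a background cell of index at least $j$. In these cases $t_j\ge t(x)$. This covers the remaining radii.

Thus (17) holds. Combined with (16) at $y=p/C$, it gives (G), and (c) is proved.

*The functions.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. To a cell with center $x_0$ and radius $\varrho$, attach the even bump
$$\chi(\|x-x_0\|^2/\varrho^2)+\chi(\|x+x_0\|^2/\varrho^2).$$
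These bumps have disjoint supports. Let $\psi_1,\dots,\psi_M$ be those of the small cells. Let $\psi^{(j)}$ be that of background cell $j$, and put $\psi_0=\sum_jt_j\psi^{(j)}$. Then (a) holds, and (b) follows from $t_j\ge\varepsilon$ and (16).

Let $g$ be a combination of bumps of a common radius $\varrho$, with coefficients $\sigma_l$. Derivatives of order $i$ of a bump are $O(\varrho^{-i})$, and the supports are disjoint. Hence
$$\|g\|_{L_2(\mathbb S)}^2\lesssim\varrho^D\sum_l\sigma_l^2,\qquad\|g\|_{H^{2d}}^2\lesssim\varrho^{D-4d}\sum_l\sigma_l^2.$$
By (2) and interpolation,
$$\|g\|_{\mathcal N}^2\lesssim\|g\|_{L_2(\mathbb S)}^{3/2}\|g\|_{H^{2d}}^{1/2}\lesssim\varrho^{-1}\sum_l\sigma_l^2.$$
This proves the first claim of (d).

It also gives $\|t_j\psi^{(j)}\|_{\mathcal N}^2\lesssim t_j^{2-q}$, while $\|t_j\psi^{(j)}\|_P^2\le t_j^{\kappa+2}$. By (8),
$$\mathcal A(t_j\psi^{(j)},t)\lesssim t^s\,t_j^{s\omega}.$$
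Since $\omega>0$, the square roots of these bounds have sum $O(t^{s/2})$. Hence $\mathcal A(\psi_0,t)\lesssim t^s$. For $s=1$ we have $\omega=2-q$, and the same sum bounds $\|\psi_0\|_{\mathcal N}$. $\blacksquare$
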